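# Neural Tangent Kernel for Which Architectures? Random, Undecidable and Uncomputable Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Tensor Programs II* states that the Neural Tangent Kernel (NTK) of every standard architecture has a deterministic infinite-width limit. We show that this is false for biases initialized at zero, a case the statement includes: attention followed by batchnorm and ReLU has a random limit, which we find explicitly. No algorithm can identify the exceptions. For networks of ReLU, attention and skip connections with one zero bias, the existence of a deterministic limit is undecidable. With two more activations, a single network has a deterministic limit that encodes the halting problem. Conversely, if all parameter variances and normalization constants are positive, we prove convergence for every activation with a polynomially bounded weak derivative, assuming neither rank stability nor parameter-control. For ReLU and computable smooth activations, the limit is then computable.

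## 1 Introduction

The NTK of a network $f$ is $\Theta(\xi,\bar\xi)=\nabla f(\xi)^\top\nabla f(\bar\xi)$, with the gradient taken in all trainable parameters. Jacot et al. [7] found its infinite-width limit for multilayer perceptrons. Yang [19] treated all *standard architectures*: compositions of dense, recurrent and convolutional layers, skip connections, pooling, batchnorm, layernorm and attention. That paper makes two assertions.

**ntkExists.** Suppose the readout weights are independent, centered and used nowhere else (the *Simple GIA Check*), and the nonlinearities have polynomially bounded weak derivatives. Then $\Theta$ converges almost surely to a deterministic kernel $\mathring\Theta$, for all weight and bias standard deviations $\sigma_\omega,\sigma_b\ge0$ [19, Corollary 7.3].

**ntkCompute.** The kernel $\mathring\Theta$ can be calculated from the architecture by a recursion of Gaussian integrals.

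For layernorm and attention, the underlying Master Theorem [19, Theorem B.2] needs two hypotheses that the corollary omits, *rank stability* and *parameter-control*. This leaves a question:

> *For which networks do the two assertions hold, and can one tell from the architecture?*

**Our contributions.** The answer changes completely when the bias variance reaches zero.

| | All variances positive | One bias initialized at zero |
|---|---|---|
| Is there a deterministic limit? | Always (Theorem 7.1) | Not always (Theorem 4.1), and this is undecidable (Theorem 6.2) |
| Can it be computed when it exists? | Yes, for ReLU and computable smooth activations (Theorem 7.1) | No, even for one fixed network (Theorem 6.3) |

The right column refutes [19, Corollary 7.3] as stated. It does not contradict the Master Theorems of that paper. The left column supplies a replacement with a short, self-contained proof. The replacement also assumes that normalization layers have $\epsilon>0$ and that nonsmooth nonlinearities take a single argument. Dropping either assumption brings undecidability back.

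## 2 Background

All hidden widths equal $n$. We write $\langle x,y\rangle=x^\top y/n$, and $\mathbf 1$ for the all-ones vector. As in [19], different widths are sampled independently.

**Definition 2.1.** A *program* has finitely many matrix parameters $\omega\in\mathbb R^{n\times n}$ and vector parameters $b\in\mathbb R^n$. It is a finite list of vectors that starts with the vector parameters and continues by three rules.

- **MatMul:** $Wx$, where $W=\omega/\sqrt n$. Matrices may be reused.
- **Mean:** $\langle x,\mathbf 1\rangle\mathbf 1$.
- **Nonlin:** $\psi(x^1,\dots,x^k)$ coordinatewise, for a polynomially bounded Borel function $\psi$.

The entries are independent, with $\omega_{\alpha\beta}\sim\mathcal N(0,\sigma_\omega^2)$ and $b_\alpha\sim\mathcal N(\mu_b,\sigma_b^2)$. Here $\sigma_\omega>0$ and $\sigma_b\ge0$. These constants may differ between parameters, and do not depend on $n$ unless we say so.

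A *network* on a finite set of inputs is $f(\xi)=v^\top x(\xi)/\sqrt n$, where the $x(\xi)$ are vectors of one program and the trainable readout $v\sim\mathcal N(0,I)$ is independent of the program. So the Simple GIA Check always holds. An input embedding $U\xi$ is a linear combination of the columns of $U$, which are vector parameters. We write $\theta$ for all parameters except $v$, and $J^x=\partial x/\partial\theta$.

**Definition 2.2.** A program or network is *regular* if all its variances are positive and each $\psi$ is either

1. $C^1$ with polynomially bounded gradient, or
2. an *activation*: a locally Lipschitz $\phi:\mathbb R\to\mathbb R$ with a polynomially bounded weak derivative $\phi'$.

All standard layers can be written with such $\psi$, following [19, Appendix D]. Max pooling uses $\max(x,y)=x+\operatorname{relu}(y-x)$. Attention has scores $\langle q,k\rangle$, the $1/n$ scaling of [19]. Layernorm $\mathrm{LN}_\epsilon$ and batchnorm divide by $\sqrt{\text{variance}+\epsilon}$, and for $\epsilon>0$ this extends to a function of the first kind.

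Each vector $x$ has a limiting coordinate $Z^x$, defined as in [19]. For vector parameters, the $Z^b\sim\mathcal N(\mu_b,\sigma_b^2)$ are independent. Nonlin applies $\psi$, and Mean gives $\mathbb EZ^x$. For each $W$, the family $\{Z^{Wx}\}$ is centered Gaussian with
$$\operatorname{Cov}(Z^{Wx},Z^{Wy})=\sigma_\omega^2\,\mathbb EZ^xZ^y.$$
These families are independent of each other and of the $Z^b$.

## 3 Related Works

Networks without Mean are covered by [19, Theorem 7.2]. With Mean, backpropagation through ReLU creates functions such as $\operatorname{step}(x-\nu)$, where $\nu$ is a scalar. This function is not parameter-controlled at any $\nu$, so [19, Theorem B.2] does not apply even to layernorm followed by ReLU.

Yang [20, Appendix E] removes rank stability for pseudo-Lipschitz programs, and Yang and Littwin [21] build on that paper to treat training. For a backward pass this requires pseudo-Lipschitz *derivatives*, which excludes ReLU. Recent quantitative results cover forward passes [1] and NTKs [10]. The latter assumes Lipschitz derivatives, nondegenerate Gram matrices, and no scalars feeding into later layers.

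The closest earlier counterexample is [18, Remark C.6]; see also [20, Remark E.13]. It feeds an external scalar $e^{-n}$ into a program to show that a Master Theorem needs rank stability. We also exploit vanishing scalars. Ours are produced by a fixed architecture, and they change its true gradient.

With scores $q^\top k/\sqrt n$, the forward pass of attention is already random in the limit [6, 14, 22]. The example in Section 4 has a different cause, since its forward limit is deterministic.

Our reductions use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [5, 9]. The sine gadget in Section 6.3 is due to Richardson [13] and Wang [17]. Shelah and Spencer [16] encoded arithmetic in another random structure, sparse random graphs.

Our convergence proof uses Gaussian conditioning [2, 3] and the Gaussian rotation of Maurey and Pisier [12]. Lemmas B.2 and B.3 are width-uniform versions of two classical facts: the energy image density property [4], and continuity of scalar Lipschitz composition on Sobolev spaces [8]. The latter is known to fail for functions of several variables [11].

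## 4 Warmup: A Standard Architecture with a Random NTK

The input is a pair of tokens $\xi=(\xi^1,\xi^2)$ in $\mathbb R^d$. Let $U_q,U_k,U_z\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Self-attention computes
$$q^i=U_q\xi^i,\quad k^i=U_k\xi^i,\quad z^i=U_z\xi^i,\qquad y^i=\sum_{j=1}^2\operatorname{softmax}_j\big(\langle q^i,k^1\rangle,\langle q^i,k^2\rangle\big)z^j.$$
We apply batchnorm over the two positions with $\epsilon>0$, add a trainable bias, apply ReLU, and read out the first position:
$$\delta=\frac{y^1-y^2}2,\qquad h=\frac{\delta}{\sqrt{\delta^2+\epsilon}},\qquad f(\xi)=\frac{v^\top\operatorname{relu}(h+b)}{\sqrt n}.$$
Bars denote quantities computed on a second input $\bar\xi$. Let $u=\xi^1-\xi^2$ and $\bar u$ be nonzero, with cosine $\rho$ satisfying $0<|\rho|<1$. For $d\ge2$ this holds for almost every pair of inputs.

**Theorem 4.1.** *If $b=0$ at initialization, then*
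$$\Theta(\xi,\bar\xi)\xrightarrow{\mathrm d}\frac14+\frac{S}{2\pi}\arcsin\rho,\qquad S\in\{\pm1\},\quad\Pr(S=-1)=\frac{\arccos(\rho^2)}{\pi}.$$
*More generally, if $b_\alpha\sim\mathcal N(0,\beta^2/n)$ with $\beta\ge0$, the limit is the nonconstant variable $\frac14+\frac1{2\pi}\arcsin R(G,\bar G)$, where*
$$R(G,\bar G)=\frac{\rho\,c\bar c\,G\bar G+\beta^2}{\sqrt{(c^2G^2+\beta^2)(\bar c^2\bar G^2+\beta^2)}},\qquad c=\frac{\|u\|^3}{8\sqrt\epsilon},\quad\bar c=\frac{\|\bar u\|^3}{8\sqrt\epsilon},$$
*and $G,\bar G$ are standard Gaussians with correlation $\rho^2$.*

For $\rho=1/2$ and zero bias, about 58% of very wide networks have $\Theta\approx1/3$. The others have $\Theta\approx1/6$.

*Proof.* Token $i$ gives token 1 the weight $a_i=\operatorname{sigmoid}\langle q^i,k^1-k^2\rangle$, so $\delta=\frac12(a_1-a_2)U_zu$. Put
$$\zeta=U_zu/\|u\|,\qquad G_n=4\sqrt n\,(a_1-a_2)/\|u\|^2,\qquad b=\beta g/\sqrt n,$$
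with $g$ standard Gaussian. Then
$$\sqrt n\,(h+b)_\alpha=\frac{cG_n\zeta_\alpha}{\sqrt{1+c^2G_n^2\zeta_\alpha^2/n}}+\beta g_\alpha.\tag{1}$$
This is almost surely nonzero, so $f$ is differentiable at initialization.

The scores are $O_P(n^{-1/2})$ and $\operatorname{sigmoid}'(0)=1/4$. Hence $G_n=\sqrt n\langle U_qu,U_ku\rangle/\|u\|^2+o_P(1)$, and the central limit theorem gives $(G_n,\bar G_n)\xrightarrow{\mathrm d}(G,\bar G)$.

The bias contributes
$$F_n(G_n,\bar G_n)=\frac1n\sum_\alpha v_\alpha^2\,\mathbb 1\{(h+b)_\alpha>0,\ (\bar h+b)_\alpha>0\}$$
to $\Theta$, where we use (1) to regard $G_n,\bar G_n$ as free arguments. Almost surely, the empirical law of the iid rows $(v_\alpha,\zeta_\alpha,\bar\zeta_\alpha,g_\alpha)$ converges with all moments. For nonzero limiting arguments, the boundary of the event in the indicator is null for the limit law. By the Gaussian orthant formula, $F_n\to\frac14+\frac1{2\pi}\arcsin R$ along every convergent sequence of arguments with limit in $(\mathbb R\setminus\{0\})^2$, hence uniformly on compact subsets of that set. So the bias contribution has the stated limit.

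The other contributions vanish. By Cauchy–Schwarz it suffices to check this on the diagonal. The readout contributes at most $\langle h+b,h+b\rangle\to0$. Averaging over $v$, the matrices $U$ contribute at most $\|J^h\|_F^2/n$. The vector $h$ belongs to a regular program and $Z^h=0$, so this tends to zero by Corollary 7.2 below.

Finally, $(G,\bar G)$ has full support and $R(1,1)\ne R(1,-1)$, so the limit is nonconstant. For $\beta=0$ we have $R=\rho\operatorname{sign}(G\bar G)$. ∎

*Remark 4.2.* Layernorm can replace attention and batchnorm. Let $z$ be a standard Gaussian vector parameter and $h=z-\sqrt{1+\epsilon}\,\mathrm{LN}_\epsilon(z)$. Then $\sqrt n\,h=A_nz+B_n\mathbf 1$, where $(A_n,B_n)$ tends to independent centered Gaussians with variances $\frac1{2(1+\epsilon)^2}$ and $1$. With $b=0$, the same proof shows that the diagonal NTK tends to $\Phi(\sqrt2(1+\epsilon)C)$. Here $C$ is standard Cauchy and $\Phi$ is the normal distribution function.

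## 5 Can the Statement Be Saved? The Issues and the Answers

**Q1: Can we test an architecture for this failure?** One might hope for an exact criterion as easy to apply as the Simple GIA Check.

**Q2: If we are promised a deterministic limit, can we compute it?** If the recursion is unavailable, one might simulate a wide enough network.

**Q3: Is there a natural hypothesis that covers all standard architectures?** It should allow ReLU, arbitrary weight sharing and singular covariances.

**A1: No.** An exact criterion would solve Hilbert's tenth problem (Theorem 6.2).

**A2: No.** Both the limit and the necessary width can be uncomputable (Theorem 6.3).

**A3: Yes.** Regularity suffices (Theorem 7.1).

## 6 Strategy for Encoding Arithmetic in the NTK

In this section a *skip connection* is a fixed rational linear combination of earlier vectors and $\mathbf 1$. With ReLU, skip connections give absolute values and minima. Attention with query $x$, keys $(y,-y)$ and values $(z,-z)$ returns
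$$\tanh\langle x,y\rangle\,z.\tag{2}$$

> **Box 1: Key Intuitions**
>
> 1. By nesting (2), a network can multiply a vector by any integer polynomial in numbers of the form $\tanh\langle x,y\rangle$.
> 2. The infinite-width forward pass treats every vanishing scalar as zero. The finite network still knows its sign.
> 3. One irregular layer turns that sign into a change of order one in the NTK.

### 6.1 Three Switches

Define $\Psi(z,y)=0$ for $y\le0$, and
$$\Psi(z,y)=y-\big|y-\operatorname{dist}(z,2^{j+1}\mathbb Z)\big|\qquad\text{for }2^{j-1}\le y\le2^j,\ j\in\mathbb Z.$$
At $y=2^j$, both applicable formulas equal $\operatorname{dist}(z,2^{j+1}\mathbb Z)$. For $y>0$ we have $0\le\Psi\le y$. So $\Psi$ is 1-Lipschitz in $z$ and 2-Lipschitz in $y$. For each $y>0$, $|\partial_z\Psi|=1$ except at countably many $z$.

**Lemma 6.1.** *Let $s\mathbf 1$ be a vector of a regular program, and let $z$ be a new standard Gaussian vector parameter. Form a network on one input with one of these last layers:*

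- ***Bias:*** *$x=\operatorname{relu}(s\mathbf 1+b)$, with $b$ trainable and initialized at $0$;*
- ***Norm:*** *$x=\frac12\mathrm{LN}_0(\tanh(s)z)+\frac12\mathrm{LN}_0(z)$;*
- ***Fold:*** *$x=\Psi(z,s\mathbf 1)$.*

*Then $\Theta=0$ whenever $s<0$. If $s\to0$ almost surely, then $(\Theta-c)\mathbb 1\{s>0\}\to0$ in probability, with $c=1,2,1$ respectively.*

Each switch relaxes one hypothesis. Bias has a zero variance, Norm has $\epsilon=0$, and Fold has a nonsmooth function of two variables.

*Proof.* If $s<0$, then $f$ vanishes near the initial parameters. Suppose $s>0$.

For Norm, locally $x=\mathrm{LN}_0(z)$. Thus $\Theta=1+\langle\Pi v,\Pi v\rangle/\operatorname{var}(z)$, where $\Pi$ projects orthogonally to $\mathbf 1$ and $z$, and $\operatorname{var}$ is the empirical variance. This tends to 2.

For Bias, $x$ is locally $s\mathbf 1+b$. For Fold, $x$ is almost surely differentiable by Rademacher's theorem. In both cases the new parameter, $b$ or $z$, contributes $\langle v,v\rangle\to1$, and the readout contributes at most $s^2$. Each $x_\alpha$ has a gradient of norm at most $2\|\nabla s\|$ in the old parameters. Their contribution, averaged over $v$, is therefore at most $4\|\nabla s\|^2$. This tends to zero by Corollary 7.2 applied to $s\mathbf 1$. ∎

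### 6.2 Existence of the Limit Is Undecidable

The DPRM theorem [5, 9] states that for every computably enumerable $H\subseteq\mathbb N$ there is an integer polynomial $p$ with $H=\{j\in\mathbb N:\exists y\ p(j,y)=0\}$. One may take the unknowns $y$ to range over $\mathbb N^k$ or over $\mathbb Z^k$. In particular, no algorithm decides whether an integer polynomial has a root in $\mathbb N^k$.

**Theorem 6.2.** *Fix any of the three switches, with its constant $c$. Given a nonconstant $p\in\mathbb Z[X_1,\dots,X_k]$, one can compute a network made of input embeddings, skip connections, ReLU and attention, followed by that switch, such that on the input $\xi=1$:*

1. *if $p$ has no root in $\mathbb N^k$, then $\Theta\to0$ almost surely;*
2. *if $p$ has a root in $\mathbb N^k$, then $\Theta\xrightarrow{\mathrm d}c\cdot\operatorname{Bernoulli}(\pi_p)$ with $0<\pi_p<1$.*

*Hence it is undecidable whether the NTK of such a network has a deterministic limit.*

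The network obtains random integers by counting the neurons in windows of length about $1/n$.

*Proof.* **Construction.** Let $D=\deg p$ and $P(X_0,\dots,X_k)=X_0^D\,p(X_1/X_0,\dots,X_k/X_0)$. Input embeddings provide independent standard Gaussian vectors $g,g',z^0,\dots,z^k$. Set
$$\tau=\tanh^2\langle g,g'\rangle,\qquad\eta=\tau^{2D+22},$$
$$r^i=\operatorname{relu}(\tau\mathbf 1-|z^i|),\qquad h^i=\min(r^i,\eta\mathbf 1),\qquad w=\eta r^0,$$
$$T_i=\tanh\langle h^i,h^i\rangle,\qquad T'=\tanh\langle w,w\rangle,\qquad T''=\tanh\langle h^0,w\rangle,$$
$$s_1=T_0^D-2|P(T_0,\dots,T_k)|,\qquad s_2=\eta T_0^2-\big(T_0T'-(T'')^2\big)-\eta^6.$$
Let $s=\min(s_1,s_2)$. By (2), the allowed layers compute $s\mathbf 1$ in a regular program. We feed it to the switch. Since $\tau\to0$, also $s\to0$ almost surely.

**A good event.** Let $\mathcal E_n$ be the event that

- $0<\tau\le n^{-1/2}$, so that $\eta\le n^{-D-11}$;
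- no $|z^i_\alpha|$ lies in $(\tau-\eta,\tau)$;
- the numbers $|z^0_\alpha|$ are pairwise at least $n^{-4}$ apart.

The first condition fails with probability at most $n^2\,\mathbb E\langle g,g'\rangle^8=O(n^{-2})$. The density of $|z^i_\alpha|$ is below 1. So, given the first condition, the second fails with probability at most $(k+1)n^{-D-10}$. The third fails with probability at most $n^{-2}$. By Borel–Cantelli, almost surely $\mathcal E_n$ holds for all large $n$. We work on $\mathcal E_n$ with $n$ large.

**The sign of $s$.** Let $S_i=\{\alpha:|z^i_\alpha|<\tau\}$, $N_i=|S_i|$ and $\kappa=\eta^2/n$. Then $h^i$ is $\eta$ times the indicator of $S_i$, so $\langle h^i,h^i\rangle=\kappa N_i$. Lagrange's identity gives
$$\langle h^0,h^0\rangle\langle w,w\rangle-\langle h^0,w\rangle^2=\kappa^2V,\qquad V=\sum_{\alpha<\beta\text{ in }S_0}\big(|z^0_\alpha|-|z^0_\beta|\big)^2.$$
All these inner products lie in $[0,\eta^2]$, and $|\tanh a-a|\le|a|^3$. Removing $\tanh$ from a form of degree $m$ in $T_i,T',T''$ therefore changes it by $O(\eta^{2m+4})$. Hence
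$$s_1/\kappa^D=N_0^D-2|P(N_0,\dots,N_k)|+O(n^D\eta^4),$$
$$s_2/\kappa^2=\eta N_0^2-V-n^2\eta^2+O(n^2\eta^4).$$
There are three cases.

- If $N_0=0$, then $s_2/\kappa^2=-n^2\eta^2(1+o(1))<0$.
- If $N_0\ge2$, then $V\ge n^{-8}$ and $\eta N_0^2\le n^{-10}$, so $s_2<0$.
- If $N_0=1$, then $s_2/\kappa^2=\eta(1-o(1))>0$ and $s_1/\kappa^D=1-2|p(N_1,\dots,N_k)|+o(1)$.

Since $p$ takes integer values, $s\ne0$ and
$$s>0\iff N_0=1\ \text{ and }\ p(N_1,\dots,N_k)=0.\tag{3}$$

**Conclusion.** If $p$ has no root, then almost surely $s<0$ for all large $n$, and $\Theta=0$.

In general, given $\tau$, the $N_i$ are iid $\operatorname{Binomial}(n,2\Phi(\tau)-1)$. Also $n\tau\xrightarrow{\mathrm d}G^2$ for a standard Gaussian $G$. So the $N_i$ converge jointly to variables that are iid Poisson with mean $\Lambda=\sqrt{2/\pi}\,G^2$, given $G$. This limit gives positive mass to every point of $\mathbb N^{k+1}$. If $p$ has a root, (3) therefore gives $\Pr(s>0)\to\pi_p\in(0,1)$. Apply Lemma 6.1. ∎

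The zero kernel in case 1 is inessential. Adding an independent regular network to the output adds its kernel in both cases.

### 6.3 A Limit That Exists but Cannot Be Computed

The probability $\pi_p$ may be tiny. A periodic activation lets every neuron try its own candidate root, and this gives a gap of order one.

**Theorem 6.3.** *Let $H\subseteq\mathbb N$ be the halting set. There is one network, made of input embeddings, skip connections, attention, the activations $\operatorname{relu}$, $x^2$ and $\sin\pi x$, and a final Bias switch, with the following property. On the inputs $(1,j)$, $j\in\mathbb N$, its NTK converges almost surely to a deterministic kernel, and*
$$\mathring\Theta(j,j)=0\ \text{ if }j\notin H,\qquad\mathring\Theta(j,j)\ge1\ \text{ if }j\in H.$$
*So no algorithm approximates $\mathring\Theta(j,j)$ within $1/3$. Moreover, no computable width $n(j)$ achieves $\Pr\big(|\Theta(j,j)-\mathring\Theta(j,j)|\le\frac13\big)\ge\frac12$ for all $j$.*

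*Proof.* Take $p$ from the DPRM theorem, with unknowns in $\mathbb Z^k$. For $x=(a,a',y)\in\mathbb R^{k+2}$, let $P(x)=(a-1)^2+p(a',y)^2$. Choose an integer polynomial $L$ with
$$L(x)\ge1+\|x\|+\sup_{\|x'-x\|\le1}\|\nabla P(x')\|,$$
and set
$$F(x)=4P(x)^2+4L(x)^2\sum_i\sin^2(\pi x_i).$$

*Claim: if $F(a,ja,y)<1$, then $p(j,\cdot)$ has an integer root within distance 1 of $y$.*

Let $m$ be an integer point nearest to $x=(a,ja,y)$. From $|\sin\pi x_i|\ge2|x_i-m_i|$ we get $\|x-m\|<1/(4L(x))$. Then $|P(m)|<\frac12+\frac14$, so $P(m)=0$. Thus $m=(1,j',y')$ with $p(j',y')=0$. Also $a>3/4$, so $L(x)\ge1+3j/4$ and
$$|j-j'|\le j|1-a|+|ja-j'|<\frac{j+1}{4+3j}<1.$$
Hence $j'=j$, which proves the claim.

A shared embedding sends the tokens $1$ and $j$ to $w$ and $jw$. Further embeddings of the first token give $y^1,\dots,y^k,g,g'$. These vectors and $w$ are independent standard Gaussians. Squares give products, so the allowed layers compute
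$$h=\operatorname{relu}\big(\mathbf 1-F(w,jw,y^1,\dots,y^k)\big),\qquad s=\tanh\langle h,h\rangle-\tanh^2\langle g,g'\rangle.$$
We feed $s\mathbf 1$ to the Bias switch.

If $j\notin H$, then $h=0$ by the claim. So almost surely $s<0$ and $\nabla f=0$, at every width.

If $j\in H$, then $(a,y)\mapsto F(a,ja,y)$ has a zero, so it is below 1 on a nonempty open set. Hence $\mathbb Eh_1^2>0$, and almost surely $s>0$ for all large $n$. On any two inputs from $H$, we then have $\Theta=\langle v,v\rangle+\Theta'$, where $\Theta'$ is the NTK of the regular network with last layer $s\mathbf 1$. By Theorem 7.1(b), $\Theta'$ converges almost surely to a deterministic kernel. This proves the statements about $\mathring\Theta$.

Suppose a computable $n(j)$ existed, and let $j\in H$. With probability at least $1/2$ we have $\Theta(j,j)\ne0$, which forces some $h_\alpha>0$. By Markov's inequality, with probability at least $3/4$ all rows $(y^1_\alpha,\dots,y^k_\alpha)$ have norm at most $2\sqrt{k\,n(j)}$. These events intersect, so $p(j,\cdot)$ has a root of norm at most $2\sqrt{k\,n(j)}+1$. A finite search would then decide $H$. ∎

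## 7 Regular Networks

The examples show that the next theorem has little room for extension. Let $\Delta$ be an independent standard Gaussian vector of the same dimension as $\theta$. Move each entry of $\theta$, with mean $\mu$ and variance $\sigma^2>0$, along the path
$$\theta(t)=\mu+(\theta-\mu)\cos(t/\sigma)+\sigma\Delta\sin(t/\sigma).\tag{4}$$

**Theorem 7.1.** *Let $f$ be a regular network.*

*(a) The deterministic limits $K_t(\xi,\bar\xi)=\lim_n\langle x(\xi;\theta(0)),x(\bar\xi;\theta(t))\rangle$ exist. In $L^p$ for every $p<\infty$,*
$$\Theta\to\mathring\Theta=K_0+\lim_{t\downarrow0}\frac{2(K_0-K_t)}{t^2}.$$

*(b) Suppose each $\phi'$ is continuous outside a Lebesgue-null set. Then the convergence is almost sure. The gradient independence assumption (GIA), which replaces each $W^\top$ in backpropagation by an independent copy, gives the same limit.*

*(c) Suppose ReLU is the only nonlinearity that is not $C^1$. Then one algorithm computes $\mathring\Theta$ to any accuracy. Its input is the program, algorithms for its constants and for its $C^1$ nonlinearities and their gradients, and polynomial bounds on these functions.*

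In particular, giving $b$ any fixed positive rational variance makes the limit in Theorem 4.1 deterministic and the limit in Theorem 6.3 computable.

**Corollary 7.2.** *If $x$ is a vector of a regular program and $Z^x=0$, then $\mathbb E\|J^x\|_F^2/n\to0$.*

*Proof.* Take $x$ as the last layer. By Cauchy–Schwarz $K_t=0$ for all $t$, so $\mathbb E\|J^x\|_F^2/n\le\mathbb E\Theta\to0$. ∎

**Intuition.** Our counterexamples hold a preactivation at a kink while its gradient stays of order one. The motion (4) preserves the law of the parameters, and it moves every preactivation whose gradient is of order one. Such a preactivation therefore cannot stay at a kink. A parameter with zero variance admits no such motion.

*Remark 7.3.* Zero variances are harmless if each $\phi'$ is almost surely continuous at its limiting preactivation, for instance if all activations are $C^1$. Lemmas A.2 and B.1 then give almost sure convergence directly.

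*Remark 7.4 (The attention scale).* With scores $q^\top k/\sqrt n$, the Simple GIA Check no longer implies GIA. Let $q,k,z$ be standard Gaussian vector parameters and $\sigma_\omega=1$. Put $a=\tanh(q^\top k/\sqrt n)$ and $x=(W(az))^2$ coordinatewise. Then
$$\|\nabla_qf\|^2=4a^2(1-a^2)^2\langle k,k\rangle Y^2,\qquad Y=n^{-1/2}\sum_\alpha v_\alpha(Wz)_\alpha^2.$$
Here $Y$ is independent of $(q,k)$ and tends to $\mathcal N(0,3)$. GIA replaces one factor $Wz$ by $\tilde Wz$, and $Y$ then tends to $\mathcal N(0,1)$. So GIA makes this part of the limiting NTK three times too small.

**Guide to the Appendix.** Appendix A states a chain rule and proves a forward Master Theorem without rank stability. Appendix B proves Theorem 7.1. Neither uses Sections 4–6.

## 8 Conclusion

Every regular network has a deterministic infinite-width NTK. One zero bias, one layernorm with $\epsilon=0$, or one Lipschitz function of two variables makes the existence of such a limit undecidable. The networks of Section 6 are built for that purpose, but the failure already occurs in the ordinary block of Section 4. One case remains open: when $\phi'$ is discontinuous on a set of positive measure, we prove convergence in every $L^p$ but not almost surely.

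## References

1. A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.
2. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
3. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
4. N. Bouleau, F. Hirsch. *Dirichlet Forms and Analysis on Wiener Space*. De Gruyter, 1991.
5. M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly*, 1973.
6. J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.
7. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
8. M. Marcus, V. Mizel. Every superposition operator mapping one Sobolev space into another is continuous. *J. Funct. Anal.*, 1979.
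9. Yu. Matiyasevich. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR*, 1970.
10. E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.
11. R. Musina. On the continuity of the Nemitsky operator induced by a Lipschitz continuous map. *Proc. AMS*, 1991.
12. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
13. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 1968.
14. M. Sakai, R. Karakida, M. Imaizumi. Infinite-width limit of a single attention layer: analysis via tensor programs. 2025.
15. J. Serrin, D. Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. *Amer. Math. Monthly*, 1969.
16. S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. *J. AMS*, 1988.
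17. P. Wang. The undecidability of the existence of zeros of real elementary functions. *J. ACM*, 1974.
18. G. Yang. Tensor Programs I. arXiv:1910.12478.
19. G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.
20. G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
21. G. Yang, E. Littwin. Tensor Programs IIb. *ICML*, 2021.
22. T. Zhu, J. Li. Infinite-width limit of transformers via tensor programs. arXiv:2612.43392.

## Appendix A Theoretical Tools

**Fact A.1** ([15] for $m=1$, and Fubini's theorem in general). *Let $h:\mathbb R^m\to\mathbb R$ and $\phi:\mathbb R\to\mathbb R$ be locally Lipschitz. Let $\phi'$ be any finite Borel function equal almost everywhere to the derivative of $\phi$. Then $\nabla(\phi\circ h)=\phi'(h)\nabla h$ almost everywhere.*

For each activation we fix a polynomially bounded version of $\phi'$. The coordinates $\alpha$ of a program are exchangeable, because its law is invariant under a simultaneous permutation of all indices.

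**Lemma A.2 (Forward Master Theorem).** *Consider any program.*

1. *For every vector $x$ and every $p<\infty$, $\sup_n\mathbb E|x_1|^p<\infty$.*
2. *Suppose that in each Nonlin line, $\psi$ is almost surely continuous at $(Z^{x^1},\dots,Z^{x^k})$. Then almost surely the empirical law of the rows $(x_\alpha)_x$ converges weakly, with all moments, to the law of $(Z^x)_x$.*

*Proof.* We may take $n$ larger than the length of the program. Let $x^1,\dots,x^r$ be the vectors multiplied by $W$, in order. Gram–Schmidt gives orthonormal $q^1,\dots,q^r$ with $x^j\in\operatorname{span}(q^1,\dots,q^j)$. If $x^j$ adds no new direction, choose $q^j$ by a fixed measurable rule.

Reveal the vector parameters first. Then reveal $\gamma^j=\omega q^j/\sigma_\omega$ when the line $Wx^j$ is reached, for all matrices. Each $q^j$ is determined by what has been revealed, and is orthogonal to the directions on which $\omega$ is already known. So each $\gamma^j$ is standard Gaussian and independent of the past. With $R_{ij}=q^{i\top}x^j/\sqrt n$,
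$$Wx^j=\sigma_\omega\sum_{i\le j}R_{ij}\gamma^i,\qquad\sum_iR_{ij}R_{il}=\langle x^j,x^l\rangle.\tag{5}$$
In particular,
$$|(Wx^j)_\alpha|^2\le\sigma_\omega^2\langle x^j,x^j\rangle\sum_i(\gamma^i_\alpha)^2.\tag{6}$$
Part 1 follows by induction over lines, using (6), Cauchy–Schwarz and Jensen's inequality.

For part 2, let $\Gamma_\alpha$ list the $\alpha$-th coordinates of all vector parameters and all $\gamma$'s. These rows are iid copies of a fixed Gaussian vector $\Gamma$. By fourth moment bounds and Borel–Cantelli, their empirical law almost surely converges weakly, with all moments. Fix such an outcome.

By (6) and induction, all empirical moments of all vectors are bounded in $n$. So every subsequence has a further subsequence along which the $R_{ij}$ and the values of the Mean lines converge. By Skorokhod's theorem, realize the empirical laws of the rows along it as variables $\Gamma^{(n)}\to\Gamma$ almost surely.

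Each $x_\alpha$ is a function of $\Gamma_\alpha$, the $R_{ij}$ and the Mean values. Let $X^{(n)}$ be this function evaluated at $\Gamma^{(n)}$. We claim, by induction over lines, that the $X^{(n)}$ converge almost surely, hence in every $L^p$, to variables with the joint law of the $Z^x$.

For Nonlin this follows from the continuity hypothesis, and for Mean from convergence in $L^1$. For MatMul, (5) shows that the limit is a fixed linear combination of the components of $\Gamma$ belonging to $W$, with the prescribed covariances. The limit law does not depend on the subsequence, which proves part 2. ∎

## Appendix B Proof of Theorem 7.1

**Proof organization.** We first replace the NTK by a forward quantity with the same law. We then show that derivatives along (4) are continuous in $t$, uniformly for large $n$. This lets us exchange differentiation with the width limit.

### B.1 Removing the Backward Pass

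The *tangent program* adds a vector $\dot x$ after each vector $x$. Writing $\Delta_b,\Delta_\omega$ for the blocks of $\Delta$ and $\dot W=\Delta_\omega/\sqrt n$, its rules are
$$\dot b=\Delta_b,\qquad(Wx)^{\boldsymbol\cdot}=\dot Wx+W\dot x,\qquad(\langle x,\mathbf 1\rangle\mathbf 1)^{\boldsymbol\cdot}=\langle\dot x,\mathbf 1\rangle\mathbf 1,$$
$$\psi(x^1,\dots,x^k)^{\boldsymbol\cdot}=\sum_i\partial_i\psi(x^1,\dots,x^k)\,\dot x^i.$$
This is a program in the sense of Definition 2.1. We have $\dot x=J^x\Delta$, with $J^x$ computed by the chain rule. In a regular program $\theta$ has a density, so by Fact A.1 this is almost surely the true Jacobian.

**Lemma B.1.** *For $x=x(\xi)$ and every $n$, $\ \Theta(\xi,\xi)\overset{\mathrm d}=\langle x,x\rangle+\langle\dot x,\dot x\rangle$.*

*Proof.* We have $\Theta(\xi,\xi)=\langle x,x\rangle+\|J^{x\top}v\|^2/n$. Given $\theta$, both $\|J^{x\top}v\|^2$ and $\|J^x\Delta\|^2$ have the law of $\sum_i\lambda_i^2G_i^2$, where the $\lambda_i$ are the singular values of $J^x$ and the $G_i$ are iid standard Gaussians. ∎

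Off-diagonal entries follow by polarization, using the last layers $x(\xi)\pm x(\bar\xi)$. The formula in (a) polarizes too, since $(\theta(0),\theta(t))$ is exchangeable. So we treat only diagonal entries.

### B.2 Steadiness

For each $t$, the pair $(\theta(t),\theta'(t))$ has the law of $(\theta,\Delta)$. For a vector $y$ of the tangent program, let $y(t)$ be its value on this pair. By Fact A.1 and induction, each undotted $x(t)$ is locally Lipschitz in $t$, with derivative $\dot x(t)$ for almost every $t$.

Call $y$ *steady* if
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E|y_1(t)-y_1(0)|=0.$$
All moments are bounded uniformly in $n$ and $t$ by Lemma A.2. So it is equivalent to require this in mean square, or in probability.

**Lemma B.2.** *Suppose $\dot h$ is steady. For each $\delta>0$ there is $\lambda>0$ such that every Borel set $A\subset\mathbb R$ of Lebesgue measure $|A|\le\lambda$ satisfies*
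$$\limsup_n\mathbb E\big[|\dot h_1|\,\mathbb 1_A(h_1)\big]\le\delta.$$

*Proof.* Applying Fact A.1 to $u\mapsto\int_0^u\mathbb 1_A$ gives
$$\Big|\int_0^t\mathbb 1_A(h_1(s))\,\dot h_1(s)\,ds\Big|\le|A|.$$
With $\varsigma=\operatorname{sign}\dot h_1(0)$, we have
$$|\dot h_1(s)|\le\varsigma\dot h_1(s)+2|\dot h_1(s)-\dot h_1(0)|.$$
Multiply by $\mathbb 1_A(h_1(s))$, average over $s\in[0,t]$, and take expectations. The law of $(h(s),\dot h(s))$ does not depend on $s$, so
$$\mathbb E\big[|\dot h_1|\,\mathbb 1_A(h_1)\big]\le\frac{|A|}t+\frac2t\int_0^t\mathbb E|\dot h_1(s)-\dot h_1(0)|\,ds.$$
By steadiness and the reverse Fatou lemma, the last term has $\limsup_n$ at most $\delta/2$ for some small $t$. Take $\lambda=t\delta/2$. ∎

**Lemma B.3.** *Every vector of the tangent program is steady.*

*Proof.* We induct over lines. Vector parameters are steady by (4). Mean preserves steadiness by exchangeability. A continuous Nonlin preserves it by tightness and uniform continuity on compact sets.

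For MatMul, let $M$ be $W$ or $\dot W$. Then
$$\|M(t)y(t)-M(0)y(0)\|\le\|M(t)-M(0)\|_{\rm op}\|y(t)\|+\|M(0)\|_{\rm op}\|y(t)-y(0)\|.$$
An $n\times n$ matrix with iid $\mathcal N(0,\sigma^2/n)$ entries has $\mathbb E\|\cdot\|_{\rm op}^2\le C\sigma^2$. This applies to $M(0)$, and to $M(t)-M(0)$ with $\sigma=O(t)$. Divide by $\sqrt n$ and use Cauchy–Schwarz and exchangeability.

The remaining lines have the form $\phi'(h)\dot h$, with $h$ and $\dot h$ steady. Fix $\delta>0$. By the moment bounds, there is $B$ such that for all $n$,
$$\mathbb E\big[|\phi'(h_1)\dot h_1|\,\mathbb 1\{|h_1|>B\}\big]\le\delta.$$
By Lusin's theorem, the bounded function $\phi'\mathbb 1_{[-B,B]}$ agrees with a continuous function $\chi$, having the same bound, outside a set of arbitrarily small measure. By Lemma B.2 we can choose $\chi$ so that
$$\limsup_n\mathbb E\big|(\phi'-\chi)(h_1)\,\dot h_1\big|\le2\delta.$$
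The same estimate holds at every time $t$, and $\chi(h)\dot h$ is steady. So for $\phi'(h)\dot h$, the upper limit in the definition of steadiness is at most $4\delta$. Let $\delta\to0$. ∎

### B.3 Proof of Part (a)

Define $e(t)\ge0$ by
$$e(t)^2=\limsup_n\mathbb E\Big|\dot x_1(0)-\frac{x_1(t)-x_1(0)}t\Big|^2\le\limsup_n\frac1t\int_0^t\mathbb E|\dot x_1(s)-\dot x_1(0)|^2\,ds.$$
By Lemma B.3 and the reverse Fatou lemma, $e(t)\to0$ as $t\downarrow0$.

For fixed $t$, the vectors $x(0)$ and $x(t)$ belong to one program with continuous nonlinearities, because $W(t)y$ is a linear combination of $Wy$ and $\dot Wy$. By Lemma A.2, $K_t$ exists and
$$\frac{\|x(t)-x(0)\|}{t\sqrt n}\to\ell_t=\frac{\sqrt{2(K_0-K_t)}}t\quad\text{in }L^2.$$
Hence
$$\limsup_n\Big\|\,\|\dot x\|/\sqrt n-\ell_t\Big\|_{L^2}\le e(t).$$
It follows that $|\ell_t-\ell_{t'}|\le e(t)+e(t')$. So $\ell_t$ has a limit $\ell$ as $t\downarrow0$, and $\|\dot x\|/\sqrt n\to\ell$ in $L^2$. The moment bounds upgrade this to every $L^p$. By Lemma B.1, $\Theta\to K_0+\ell^2$ in every $L^p$. ∎

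### B.4 Proof of Part (b)

We verify the hypothesis of Lemma A.2(2) for the tangent program, line by line. Only the lines $\phi'(h)\dot h$ need an argument. Let $N$ be the null set where $\phi'$ is discontinuous. The map $(a,a')\mapsto\phi'(a)a'$ is continuous wherever $a\notin N$ or $a'=0$.

By Lemma A.2 applied to the earlier lines, $(h_1,\dot h_1)\xrightarrow{\mathrm d}(Z^h,Z^{\dot h})$. For open $A\supseteq N$, the function $|a'|\mathbb 1_A(a)$ is lower semicontinuous, so
$$\mathbb E\big[|Z^{\dot h}|\,\mathbb 1_N(Z^h)\big]\le\liminf_n\mathbb E\big[|\dot h_1|\,\mathbb 1_A(h_1)\big].$$
Letting $|A|\to0$ and using Lemma B.2 gives
$$Z^{\dot h}=0\quad\text{almost surely on }\{Z^h\in N\}.\tag{7}$$
This is the required continuity.

Thus $\langle x,x\rangle+\langle\dot x,\dot x\rangle\to\mathbb E(Z^x)^2+\mathbb E(Z^{\dot x})^2$ almost surely. For independent variables, the Borel–Cantelli lemmas show that almost sure convergence to a constant depends only on the marginal laws. So Lemma B.1 transfers it to $\Theta$.

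Under GIA, backpropagation computes $\tilde J^\top v$, where $\tilde J\Delta$ comes from the tangent program with $\tilde W\dot x$ in place of $W\dot x$. In the true tangent program, $\dot x$ is odd in $\Delta$, so $\mathbb EZ^{\dot x}Z^y=0$ for every undotted $y$. The Gaussian families $\{Z^{W\dot x}\}$ and $\{Z^{Wy}\}$ are therefore already independent, and the two programs have the same limiting coordinates. Lemmas A.2 and B.1 apply to both and give the same limit. ∎

### B.5 Proof of Part (c)

We compute $\mathbb EZ^y$ and $\mathbb EZ^yZ^{y'}$ along the tangent program. Suppose the earlier Mean values, and the mean $\mu$ and covariance $\Sigma$ of the Gaussian variables so far, can be computed to any accuracy. Then so can $\Sigma^{1/2}$, by uniform polynomial approximation of the square root. This holds even if $\Sigma$ is singular.

Write these Gaussian variables as $\mu+\Sigma^{1/2}\gamma$, with $\gamma\sim\mathcal N(0,I_m)$. The next quantity to compute is $\mathbb EF(\gamma)$. Here $F$ has a known polynomial bound, and is composed of computable continuous maps and copies of
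$$r(a,a')=\mathbb 1\{a>0\}\,a'.$$

Divide $[-j,j]^m$ into cubes of side $2^{-j}$, and enclose the values of $F$ on each cube by interval arithmetic with precision $2^{-j}$. When the interval for $a$ contains $0$, enclose $r$ by the smallest interval containing both $0$ and the interval for $a'$. Clip all enclosures by the polynomial bound, and use that bound outside $[-j,j]^m$. This gives computable lower and upper bounds for $\mathbb EF(\gamma)$.

By (7), for almost every $\gamma$, no copy of $r$ is evaluated at a point with $a=0\ne a'$. At such $\gamma$ the enclosures shrink to $F(\gamma)$ as $j\to\infty$. By dominated convergence, the gap between the two bounds tends to zero. The algorithm increases $j$ until the gap is below the requested accuracy. At the last line it obtains $\mathring\Theta=\mathbb E(Z^x)^2+\mathbb E(Z^{\dot x})^2$. ∎
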